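# A Short Convergence Proof for Bi-level Descent Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-level Descent Aggregation (BDA), due to Liu, Mu, Yuan, Zeng and Zhang, treats bi-level problems whose lower level has many solutions. Its main theorem says that, for merely convex objectives, the inner iterates attain the optimistic upper-level value pointwise and the lower-level value uniformly in the limit. We give a short, self-contained proof that evaluates the basic projected gradient inequality at two test points. The first gives a linear recursion for the distance to the solution set, through an approximate error bound that follows from compactness alone. The second gives a linear recursion for the lower-level gap. The proof needs no monotonicity or slow variation of the aggregation parameters, and it improves the original lower-level rate from $O(K^{-1/8}\sqrt{\ln K})$ to $O(1/K)$.

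## 1 Introduction

Bi-Level Optimization (BLO) minimizes one objective over the minimizers of another. It is a common model for hyper-parameter optimization and meta-learning. Its optimistic form is

$$
\min_{x\in\mathcal X}\varphi(x),\qquad \varphi(x):=\inf_{y\in\mathcal Y\cap\mathcal S(x)}F(x,y),\qquad \mathcal S(x):=\operatorname*{arg\,min}_{y\in\mathbb R^m}f(x,y). \tag{1}
$$

Here $F$ is the Upper-Level (UL) objective, $f$ is the Lower-Level (LL) objective, $\mathcal X\subset\mathbb R^n$ is compact, and $\mathcal Y\subset\mathbb R^m$ is closed and convex.

When $\mathcal S(x)$ has several points, gradient descent on $f$ may approach one that is poor for $F$. Liu et al. [1] therefore add a vanishing multiple of $\nabla_yF$ to each step. They call the method Bi-level Descent Aggregation (BDA). Their main result [1, Theorem 5] states that the $K$-th iterate $y_K(x)$ satisfies $F(x,y_K(x))\to\varphi(x)$ for each $x$, while its LL gap tends to zero uniformly in $x$. Convergence of global and local minimizers follows.

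The proof in [1] uses two auxiliary sequences, four lemmas, a two-case subsequence argument and a long estimate of successive differences. This paper replaces them with two scalar recursions. Its contributions are as follows.

- We prove UL convergence with no case distinction, no subsequence, and no prior proof that the steps or the LL gap vanish. The key step is the approximate error bound (6).
- We prove uniform LL convergence from the same basic inequality. The resulting $O(1/K)$ bound implies the estimates of [1], including their constants.
- We recover the non-compact case and the global, local and stationarity results of [1], under weaker conditions on the parameters.

## 2 Existing Convergence Proofs: A Brief Review

For fixed $x$, BDA is a diagonal Tikhonov method of the kind studied by Cabot [2] and Solodov [3]. The obstacle in analyzing such methods is that the iterates are not LL optimal. Thus $F(x,y_k)-\varphi(x)$ has no fixed sign, and the distance to the solution set need not decrease.

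The proofs in [1]–[4] handle this by asking whether a sign condition on the UL gap holds eventually or fails infinitely often. They treat the two cases separately, using limit points. The argument closest to ours is that of Helou and Simões [5, Propositions 2 and 3], who also fix a tolerance and exploit compactness. For a broader class of methods, they first prove convergence to the LL solution set and then to the bi-level solution set. Each stage splits into two cases and uses vanishing step lengths.

LL rates of order $1/K$ are known for related schemes [6], [7]. Boţ et al. [8] obtain last-iterate rates from a Lyapunov function, for a constant step size and polynomial weights. Chen et al. [9] improve the rate of BDA under quadratic growth of $f$. We therefore claim no novelty for the order $1/K$ itself.

Our tools are classical. Lemma 1 is the standard proximal gradient inequality [10, Lemma 2.3]. Lemma 2 is the compactness argument familiar from the Finsler–Debreu lemma on quadratic forms [11]. The test point in Section 5.2 comes from Nesterov's analysis of the gradient method [12], and the weights $2/(k+2)$ come from the Frank–Wolfe method [13]. What we add is their combination. In particular, applying Lemma 2 once per level yields the type of linear recursion that is available for strongly convex $F$ [6].

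## 3 The Descent Aggregation Scheme

Let $f^*(x):=\min_y f(x,y)$, and let $\hat{\mathcal S}(x)$ be the set of minimizers of $F(x,\cdot)$ on $\mathcal Y\cap\mathcal S(x)$. The following hypotheses of [1] are in force throughout.

**Assumption 1.** The maps $F,f,\nabla_yF,\nabla_yf$ are continuous on $\mathcal X\times\mathbb R^m$, and $F\ge M_0$ there. For each $x\in\mathcal X$, the functions $F(x,\cdot)$ and $f(x,\cdot)$ are convex, their gradients are Lipschitz with constants $L_F$ and $L_f$, and $\hat{\mathcal S}(x)\neq\emptyset$.

Choose $\mu\in(0,1)$, $s_u\in(0,1/L_F)$, $s_l\in(0,1/L_f)$, $\alpha_k\in(0,1]$ and $\beta_k\in[\underline\beta,1]$, where $\underline\beta>0$. Starting from a fixed $y_0\in\mathcal Y$, BDA computes $y_k=y_k(x)$ by

$$
y_{k+1}=\operatorname{Proj}_{\mathcal Y}\big(y_k-a_k\nabla_yF(x,y_k)-b_k\nabla_yf(x,y_k)\big), \tag{2}
$$

where $a_k:=\mu s_u\alpha_k$ and $b_k:=(1-\mu)s_l\beta_k$. It then minimizes $\varphi_K(x):=F(x,y_K(x))$ in place of $\varphi$. With $a:=\mu s_u$ and $b:=(1-\mu)s_l\underline\beta$, we have

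$$
0<a_k\le a,\qquad b_k\ge b>0,\qquad a_kL_F+b_kL_f\le1. \tag{3}
$$

## 4 The Convergence Analysis Recipe

### 4.1 The Two Convergence Properties

The analysis in [1] is organized around two properties.

1. **UL property.** For every $x\in\mathcal X$, $\varphi_K(x)\to\varphi(x)$.
2. **LL property.** The points $y_K(x)$ are bounded uniformly in $K$ and $x$, and $\sup_{x\in\mathcal X}\,[f(x,y_K(x))-f^*(x)]\to0$.

### 4.2 Towards Global and Local Minima

The next result combines [1, Theorems 1 and 2]. We include their argument in condensed form.

**Theorem 1.** *Suppose both properties hold. Let $\delta\in(0,\infty]$ and $\varepsilon_K\to0$. Suppose $x_K\in\mathcal X$ satisfies $\varphi_K(x_K)\le\varphi_K(x)+\varepsilon_K$ for all $x\in\mathcal X$ with $\|x-x_K\|<\delta$. Then every limit point $\bar x$ of $\{x_K\}$ minimizes $\varphi$ on $\{x\in\mathcal X:\|x-\bar x\|<\delta\}$. If $\delta=\infty$, then also $\inf_{\mathcal X}\varphi_K\to\inf_{\mathcal X}\varphi$.*

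*Proof.* Pass to a subsequence with $(x_K,y_K(x_K))\to(\bar x,\bar y)$. For every $y\in\mathbb R^m$, the LL property gives $f(x_K,y_K(x_K))\le f(x_K,y)+o(1)$. Hence $\bar y\in\mathcal Y\cap\mathcal S(\bar x)$. For $x\in\mathcal X$ with $\|x-\bar x\|<\delta$, it follows that

$$
\varphi(\bar x)\le F(\bar x,\bar y)=\lim\varphi_K(x_K)\le\lim\,(\varphi_K(x)+\varepsilon_K)=\varphi(x).
$$

If $\delta=\infty$, this chain and compactness of $\mathcal X$ show that every subsequence of $\{\varphi_K(x_K)\}$ has a further subsequence tending to $\inf\varphi$. The last claim follows because $0\le\varphi_K(x_K)-\inf\varphi_K\le\varepsilon_K$. ∎

## 5 Convergence Properties of BDA

This section proves the main theorem. When $x$ is fixed, we drop it from the notation and write

$$
G(y):=F(x,y)-\varphi(x),\qquad g(y):=f(x,y)-f^*(x),\qquad d(y):=\operatorname{dist}(y,\hat{\mathcal S}(x)).
$$

When $\mathcal Y$ is compact, $D$ denotes its diameter.

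**Lemma 1.** *For all $k\ge0$ and $z\in\mathcal Y$,*

$$
2a_k[F(y_{k+1})-F(z)]+2b_k[f(y_{k+1})-f(z)]\le\|y_k-z\|^2-\|y_{k+1}-z\|^2. \tag{4}
$$

*Proof.* By (3), $h:=a_kF+b_kf$ is convex with a $1$-Lipschitz gradient. Therefore

$$
\begin{aligned}
h(y_{k+1})-h(z)&\le\langle\nabla h(y_k),y_{k+1}-z\rangle+\tfrac12\|y_{k+1}-y_k\|^2\\
&\le\langle y_k-y_{k+1},y_{k+1}-z\rangle+\tfrac12\|y_{k+1}-y_k\|^2\\
&=\tfrac12\|y_k-z\|^2-\tfrac12\|y_{k+1}-z\|^2.
\end{aligned}
$$

The second line uses the projection inequality $\langle y_k-\nabla h(y_k)-y_{k+1},\,z-y_{k+1}\rangle\le0$. ∎

### 5.1 UL Convergence

**Lemma 2.** *Let $u$ and $v\ge0$ be continuous functions on a compact set $C$, with $u>0$ wherever $v=0$. Then $u+\lambda v>0$ on $C$ for some $\lambda>0$.*

*Proof.* The relatively open sets $\{u+jv>0\}$, $j=1,2,\dots$, increase and cover $C$. So one of them equals $C$. ∎

**Theorem 2.** *Let $\mathcal Y$ be compact, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Then for each $x\in\mathcal X$,*

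$$
\operatorname{dist}(y_K(x),\hat{\mathcal S}(x))\to0\qquad\text{and}\qquad\varphi_K(x)\to\varphi(x). \tag{5}
$$

*Proof.* Fix $\varepsilon>0$. On $\mathcal Y\cap\mathcal S$, the function $G$ is nonnegative and vanishes only on $\hat{\mathcal S}$. Lemma 2 gives $\kappa>0$ such that $\varepsilon-d^2+\kappa G>0$ on $\mathcal Y\cap\mathcal S$. On $\mathcal Y$, the function $g$ is nonnegative and vanishes only on $\mathcal Y\cap\mathcal S$. A second use of Lemma 2 gives $\lambda>0$ such that

$$
d^2-\varepsilon\le\kappa G+\lambda g\qquad\text{on }\mathcal Y. \tag{6}
$$

Choose $N$ with $b_k\ge\lambda a_k/\kappa$ for all $k\ge N$. For such $k$, apply (4) with $z$ a point of $\hat{\mathcal S}$ nearest to $y_k$. Using $d(y_{k+1})\le\|y_{k+1}-z\|$, then $g\ge0$ and (6), we get

$$
d(y_k)^2-d(y_{k+1})^2\ \ge\ 2a_kG(y_{k+1})+2b_kg(y_{k+1})\ \ge\ \frac{2a_k}{\kappa}\big(d(y_{k+1})^2-\varepsilon\big).
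$$

That is, $(1+2a_k/\kappa)(d(y_{k+1})^2-\varepsilon)\le d(y_k)^2-\varepsilon$. Iterating yields

$$
d(y_K)^2\le\varepsilon+D^2\prod_{k=N}^{K-1}\Big(1+\frac{2a_k}{\kappa}\Big)^{-1}.
$$

The product tends to zero because $\sum a_k=\infty$. Since $\varepsilon$ is arbitrary, $d(y_K)\to0$. Uniform continuity of $F$ on $\mathcal Y$ then gives $F(y_K)\to\varphi$. ∎

### 5.2 LL Convergence

For compact $\mathcal Y$, put $M(x):=\max_{y\in\mathcal Y}\|\nabla_yF(x,y)\|$. This is bounded on $\mathcal X$ by Assumption 1.

**Theorem 3.** *Let $\mathcal Y$ be compact and $\alpha_k\to0$. Then the LL property holds. If $\alpha_k=1/(k+1)$, then for all $x\in\mathcal X$ and $K\ge1$,*

$$
f(x,y_K(x))-f^*(x)\le\frac{2D^2+a^2M(x)^2}{b\,(K+1)}. \tag{7}
$$

*Proof.* Take $y^*\in\mathcal Y\cap\mathcal S$ and $\theta\in(0,1]$. Put $z:=(1-\theta)y_k+\theta y^*$ and $r:=\|y_{k+1}-z\|$. Since $F(z)-F(y_{k+1})\le Mr$, inequality (4) gives

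$$
2b_k[g(y_{k+1})-g(z)]\le\theta^2D^2+2a_kMr-r^2\le\theta^2D^2+a_k^2M^2.
$$

By convexity, $g(z)\le(1-\theta)g(y_k)$. Hence

$$
g(y_{k+1})\le(1-\theta)g(y_k)+\frac{\theta^2D^2+a_k^2M^2}{2b}. \tag{8}
$$

Let $\ell:=\limsup_k\sup_x g(y_k)$, which is finite because $f$ is bounded on $\mathcal X\times\mathcal Y$. By (8), $\ell\le(1-\theta)\ell+\theta^2D^2/(2b)$, so $\ell\le\theta D^2/(2b)$. Letting $\theta\to0$ gives $\ell=0$.

If $\alpha_k=1/(k+1)$, take $\theta=2/(k+2)$ in (8) and multiply by $(k+1)(k+2)$:

$$
(k+1)(k+2)\,g(y_{k+1})\le k(k+1)\,g(y_k)+\frac{2D^2+a^2M^2}{b}.
$$

Summing over $k=0,\dots,K-1$ gives (7). ∎

### 5.3 The Main Theorem

Theorems 2 and 3 already prove [1, Theorem 5]. We state the result so that it also covers the non-compact version [1, Theorem 6]. Call $f$ *uniformly level-bounded* if $\{(x,y)\in\mathcal X\times\mathcal Y:f(x,y)\le c\}$ is bounded for every $c\in\mathbb R$.

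**Theorem 4 (Convergence of BDA).** *Suppose that $\mathcal Y$ is compact or that $f$ is uniformly level-bounded. If $\alpha_k\to0$, the LL property holds. If also $\sum_k\alpha_k=\infty$, the UL property holds, and so Theorem 1 applies. For $\alpha_k=1/(k+1)$, the LL gap is $O(1/K)$ uniformly on $\mathcal X$.*

*Proof.* It remains to reduce the level-bounded case to the compact one. Let $c:=\max_xf(x,y_0)$, and let $\Delta\ge0$ be the maximum of $F-M_0$ on the compact set $\{f\le c\}\subset\mathcal X\times\mathcal Y$. Choose $R$ such that $\|y\|\le R$ on $\{f\le c+a\Delta/b\}$.

Fix $x$ and $z\in\mathcal Y\cap\mathcal S(x)$. Then $f(z)\le f(y_0)\le c$, so $\|z\|,\|y_0\|\le R$. If $\|y_{k+1}\|>R$, then

$$
f(y_{k+1})-f(z)>a\Delta/b\qquad\text{and}\qquad F(y_{k+1})-F(z)\ge-\Delta,
$$

so the left side of (4) is nonnegative. Thus every step satisfies

$$
\|y_{k+1}-z\|\le\max\{\|y_k-z\|,\,2R\}.
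$$

By induction, all iterates lie in the compact convex set $\mathcal Y':=\{y\in\mathcal Y:\|y\|\le3R\}$. This set also contains $\mathcal Y\cap\mathcal S(x)$ for every $x$. Replacing $\mathcal Y$ by $\mathcal Y'$ therefore changes neither the iterates nor $\varphi$, and Theorems 2 and 3 apply. ∎

## 6 Stationarity of BDA

For completeness, we also derive [1, Proposition 1 and Theorem 7]. These are separate from the main theorem, and the Jacobian recursion below is the one used in [1].

**Theorem 5.** *Let $\mathcal Y=\mathbb R^m$ and $\alpha_k\to0$. Suppose that $F$ and $f$ are $C^2$, that $f$ is uniformly level-bounded, and that each $f(x,\cdot)$ is $\sigma$-strongly convex. Then $\nabla\varphi_K\to\nabla\varphi$ uniformly on $\mathcal X$. Consequently, if $x_K\in\mathcal X$ and $\nabla\varphi_K(x_K)\to0$, then $\nabla\varphi$ vanishes at every limit point of $\{x_K\}$.*

*Proof.* Let $y^*(x)$ be the LL minimizer. Since $\frac\sigma2\|y_k-y^*\|^2\le g(y_k)$, Theorem 4 shows that $y_k\to y^*$ uniformly, within a fixed compact set. By the implicit function theorem, $J^*:=\partial y^*/\partial x$ is continuous and satisfies $\nabla_{yy}f\,J^*+\nabla_{yx}f=0$ at $(x,y^*(x))$.

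Let $J_k:=\partial y_k/\partial x$. Let $H_k$ and $Q_k$ be the $yy$ and $yx$ blocks of the Hessian of $f+(a_k/b_k)F$ at $(x,y_k(x))$. Differentiating (2) gives

$$
J_{k+1}-J^*=(I-b_kH_k)(J_k-J^*)-b_k(H_kJ^*+Q_k).
$$

The last term tends to zero uniformly, because $b_k\le s_l$, $a_k/b_k\to0$, and the Hessians are uniformly continuous on compact sets. By (3), $b\sigma I\preceq b_kH_k\preceq I$. Hence $t_k:=\sup_x\|J_k-J^*\|$ satisfies $t_{k+1}\le(1-b\sigma)t_k+o(1)$, and so $t_k\to0$. The chain rule gives the first claim, and continuity of $\nabla\varphi$ gives the second. ∎

## 7 Discussions

### 7.1 Comparison with the Statements in [1]

Table 1 lists the conditions that differ. Theorems 3 and 4 of [1] concern a single $x$, so they are covered by taking $\mathcal X=\{x\}$.

**Table 1.** Results of [1] and their counterparts here.

| Result in [1] | Counterpart | Conditions of [1] that are not needed |
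|---|---|---|
| Theorem 3 (UL convergence) | Theorem 2 | Monotonicity of $\alpha_k$ |
| Theorem 4 (LL rate) | Theorem 3 and Section 7.2 | Slow variation, $\lvert\beta_k-\beta_{k-1}\rvert\le c_\beta/(k+1)^2$ |
| Theorem 5 (compact $\mathcal Y$) | Theorem 4 | Slow variation; the specific choice $\alpha_k=1/(k+1)$ |
| Theorem 6 (level-bounded $f$) | Theorem 4 | Those of the previous row; monotonicity of $\beta_k$; $s_u=s_l$ |

### 7.2 Comparison with the Constants in [1]

The main theorem does not need the explicit estimates of [1, Theorem 4], but they too follow from (7). Let $\alpha_k=1/(k+1)$ and $z^l_{k+1}:=y_k-s_l\beta_k\nabla f(y_k)$, and put

$$
E:=D^2+2s_u(\varphi-M_0),\qquad C_3:=\frac{E}{(1-\mu)(1-s_lL_f)},\qquad B_k:=\frac{2C_2+C_3}{\underline\beta^2}\cdot\frac{1+\ln k}{k^{1/4}}.
$$

Here $C_2\ge0$ is a further constant of [1], whose value will not matter. The estimates state that, for $k\ge2$,

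$$
\|y_k-z^l_{k+1}\|^2\le B_k,\qquad g(z^l_{k+1})\le\frac{D\sqrt{B_k}}{\underline\beta s_l}. \tag{9}
$$

Recall that $\|\nabla h\|^2\le2L(h-\inf h)$ whenever $\nabla h$ is $L$-Lipschitz on $\mathbb R^m$. Applying this to $F$ at a point of $\hat{\mathcal S}$ gives $M\le\sqrt{2L_F(\varphi-M_0)}+L_FD$. Hence $a^2M^2\le2E$, and (7) gives $g(y_k)\le4E/(b(k+1))$.

Now apply the same inequality to $f$. Since $4s_lL_f(1-s_lL_f)\le1$ and $2/(k+1)\le k^{-1/4}$,

$$
\|y_k-z^l_{k+1}\|^2\le2s_l^2L_f\,g(y_k)\le\frac{8s_lL_fE}{(1-\mu)\underline\beta(k+1)}\le\frac{2C_3}{\underline\beta(k+1)}\le B_k.
$$

Finally, the descent lemma and convexity give

$$
g(z^l_{k+1})\le g(y_k)\le D\|\nabla f(y_k)\|\le\frac{D}{\underline\beta s_l}\|y_k-z^l_{k+1}\|.
$$

This proves (9).

## 8 Conclusions

Both convergence properties of BDA follow from inequality (4). Testing it at the nearest bi-level solution, together with the bound (6), gives the UL property whatever the sign of the UL gap. Testing it on the segment from the iterate to an LL solution gives the LL property and a uniform $O(1/K)$ rate. Neither argument compares the parameters of consecutive steps, which is why monotonicity and slow variation can be dropped.
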